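# Polynomial-Time Estimation of Species Trees from Two Sites per Gene Family under Neutral Duplication, Loss and Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known consistency proofs for quartet methods under gene duplication and loss (GDL) require error-free gene trees and exclude copy number polymorphism. We remove both restrictions for a class of *neutral* models, defined by conditions on the means and covariances of the reproduction of gene copies and a finite fourth moment. The class contains the standard birth-death model, a Wright–Fisher model of GDL at unlinked loci, and mixtures with branch- and family-specific rates. When sites evolve under a common stationary reversible rate matrix, we show that the unrooted species tree is *identifiable*, and can be estimated *consistently in polynomial time*, from two aligned sites per gene family. One site suffices if the matrix has a repeated eigenvalue, as in the Jukes–Cantor model. We also prove that exact ASTRAL-multi, given true gene trees, is consistent throughout the class, whereas running ASTRAL on one random copy per species is not.

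**Keywords:** Species trees · gene duplication and loss · copy number hemiplasy · identifiability · statistical consistency · ASTRAL.

## 1 Introduction

The history of a gene family can differ from that of the species carrying it, notably because of incomplete lineage sorting (ILS) and gene duplication and loss (GDL). Moreover, this history is seen only through an alignment of limited length.

Under ILS alone, both difficulties are well understood. The likeliest gene tree on four species agrees with the species tree [1], which makes ASTRAL [14] statistically consistent on true gene trees. Summary methods can become inconsistent when the gene trees are estimated from alignments of bounded length [17]. On the other hand, the species tree can be recovered directly from site patterns, through rank conditions [5,2] or through the quartet scores of CASTER [20].

Under GDL, Legried, Molloy, Warnow and Roch [9] proved that the distribution of multi-copy gene trees determines the unrooted species tree in the birth-death model of [3]. They also proved the consistency of ASTRAL-multi, which uses all gene copies, and of ASTRAL/ONE, which uses one random copy per species. Markin and Eulenstein [12] and Hill, Legried and Roch [6] extended these results to the DLCoal model [16], which adds ILS, and [6] bounds the number of gene trees required. ASTRAL-Pro is consistent under GDL if the gene trees are also correctly rooted and tagged [21].

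All of these results assume that the true gene trees are known. Their models also exclude *copy number hemiplasy*, in which a duplication or loss is still polymorphic when a speciation occurs. Models with hemiplasy have been developed and studied by simulation [11,10], but we know of no consistency theorem for them.

In this paper, we prove an inequality for weighted quartets under a broad class of neutral gene family models. The class includes the model of [9] and finite populations with ILS and hemiplasy at unlinked loci. The inequality shows that, under a stationary reversible substitution model shared by all families, two sites per family identify the unrooted species tree and yield a consistent polynomial-time estimator (Section 3.2). No molecular clock or genericity assumption is needed. It also gives the consistency of exact ASTRAL-multi on true gene trees (Section 3.3). We then show that ASTRAL/ONE can fail under hemiplasy, and that ASTRAL-multi can fail under DLCoal with branch-specific rates (Section 4). Open questions are collected in Section 5.

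## 2 Species tree estimation from gene families

Let $T$ be a rooted binary species tree on $n\ge4$ species. We observe $k$ independent gene families and wish to recover the unrooted topology of $T$. For a given family, $X_A$ denotes the possibly empty set of its copies in species $A$.

**ASTRAL.** Here each family is given by its gene tree topology. Let $\mathcal N(AB|CD)$ count the quadruples $(a,b,c,d)\in X_A\times X_B\times X_C\times X_D$ on which the gene tree displays $ab|cd$. Up to a term that is the same for all candidate trees, the ASTRAL-multi score of a candidate is the sum of $\mathcal N(q)$ over all families and all quartets $q$ that the candidate displays [15].

The *exact* mode maximizes this score. The polynomial-time *default* mode maximizes it over trees whose bipartitions lie in a set built from the input. This set includes every bipartition of the species occurring in a gene tree. ASTRAL/ONE first reduces each gene tree to one uniformly chosen copy from each species present.

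**The determinant method (DET).** Here each family is given by one or two alignment columns over a finite alphabet $\Omega$. Let $n_A(s)$ and $n'_A(s)$ be the numbers of copies in $A$ that show the letter $s$ in the first and second column. For functions $\varphi,\psi:\Omega\to\mathbb R$, put

$$
\Phi_A=\Big(\sum_s n_A(s)\varphi(s),\ \sum_s n_A(s)\psi(s)\Big)
\quad\text{or}\quad
\Phi_A=\Big(\sum_s n_A(s)\varphi(s),\ \sum_s n'_A(s)\varphi(s)\Big)
$$

for one or two sites, respectively. Write $\langle A,C\rangle=\det(\Phi_A,\Phi_C)$ and

$$
Y(AB|CD)=\langle A,C\rangle\langle B,D\rangle+\langle A,D\rangle\langle B,C\rangle. \tag{1}
$$

For every four species, DET selects the topology with the largest average of $Y$ over the families. It returns the tree displaying all selected quartets, if there is one. Such a tree is unique [4] and is found in polynomial time by inserting the species one at a time.

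The functions $\varphi,\psi$ are eigenvectors of the substitution rate matrix. For the Jukes–Cantor and Kimura two-parameter models one can take

$$
\varphi=\mathbf 1_{\mathtt A}-\mathbf 1_{\mathtt G},\qquad \psi=\mathbf 1_{\mathtt C}-\mathbf 1_{\mathtt T}. \tag{2}
$$

In general they are estimated from the data, as described in Appendix A.1.

With one copy per species, (1) is a version of Lake's linear invariants [8]. Linear tests of this kind were studied for mixtures in [18], and CASTER [20] uses related scores on sites and pairs of sites under ILS. Our contribution concerns their sum over all paralogs of a gene family.

## 3 Theoretical results

We first define the class of models. We then prove identifiability and deduce the consistency results.

### 3.1 Neutral gene family models

**Gene families.** Subdivide each edge of $T$ into finitely many *steps* $(u,v)$, directed away from the root. Each vertex $v$ of the subdivided tree carries a finite set $X_v$ of gene copies, generated as follows.

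- At the root, the copies are a nonempty set of points in an arbitrary, possibly random, finite tree with edge lengths.
- In a step $(u,v)$, each $x\in X_u$ grows a possibly empty tree with edge lengths. Its tips are the descendants of $x$, and all these tips together form $X_v$.
- At a speciation, both outgoing steps start from the same set of copies.

The pieces form one tree, the *genealogy*. We write $[x,y]$ for the path between two of its points and $|xy|$ for the length of that path. In the first step of each edge of $T$, we require descendants to be at positive distance from their ancestor. The gene tree is the subtree spanned by the copies at the leaves of $T$, with internal edges of length zero contracted.

Let $\mathcal H_u$ be the history from the root to $u$, including auxiliary information such as the locus of each copy. We assume that, given $\mathcal H_u$, the step $(u,v)$ and the steps below it are jointly independent of the rest of the process. We also assume $\mathbf E|X_v|^4<\infty$ for all $v$.

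For a step $(u,v)$, a copy $x\in X_u$ and $\beta\ge0$, define

$$
\xi_x=\sum_{a\in X_v\text{ descending from }x}e^{-\beta|xa|}.
$$

For $\beta=0$ this is the number of descendants of $x$. The process is *neutral* if the following hold for every $\beta\ge0$.

**(N1)** In every step, $\mathbf E[\xi_x\mid\mathcal H_u]=m_v$ for all $x\in X_u$, where $m_v>0$ is a non-random number that may depend on the step and on $\beta$.

**(N2)** In every step of an internal edge of $T$ (one not ending at a leaf), the covariances $C_{xy}=\operatorname{Cov}(\xi_x,\xi_y\mid\mathcal H_u)$ satisfy
$$C_{xy}\le0\ \text{ for }x\ne y,\qquad \sum_{y\in X_u}C_{xy}\ge0\ \text{ for all }x.$$

Thus no copy is favored, distinct copies are uncorrelated or compete, and no copy is negatively correlated with the total.

In a *neutral model* on $T$, each family independently draws its own neutral process on $T$ from a fixed distribution. That distribution is arbitrary, provided $\mathbf E|X_A|^4$ remains finite for every species $A$.

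**Examples.** Steps of the following kinds satisfy (N1) and (N2), and can be combined in any order. In the last two, all descendants are placed at the same non-random distance from their ancestors, so it suffices to check $\beta=0$.

1. *Independent reproduction.* The copies grow i.i.d. trees from a fixed law, nonempty with positive probability. Then $C$ is diagonal. This covers the birth-death model of [3,9], in which each copy duplicates at rate $\lambda$ and is lost at rate $\mu$, with a whole edge as one step. It also covers whole-genome duplication with random retention, randomly missing copies, and rates drawn independently by each copy at the top of an edge.

2. *Drift at unlinked loci.* Each locus has $N$ slots, one per haploid genome, and each slot is empty or holds one copy. Independently at each locus, each of $N'$ new slots inherits the content of an independent uniform old slot. Then $m_v=N'/N$. Distinct copies have covariance $-N'/N^2$ at the same locus and $0$ at different loci. At a locus with $j\le N$ copies, each row of $C$ sums to $(N'/N)(1-j/N)\ge0$.

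3. *Unbiased gene conversion.* Disjoint pairs of copies are chosen as a function of $\mathcal H_u$. In each pair, an independent fair coin decides which copy overwrites the other. Then $m_v=1$, paired copies have covariance $-1$, and every row of $C$ sums to $0$.

In the *Wright–Fisher GDL model*, a generation consists of a drift step followed by an independent step. In the latter, each copy is lost, remains unchanged, or duplicates into a single slot of a new locus. A final drift step with $N'=1$ samples one genome per species. This model is patterned on that of [10], and exhibits both ILS and hemiplasy.

**Sequences.** Let $Q$ be an irreducible reversible rate matrix on $\Omega$, with $|\Omega|\ge2$ and stationary distribution $\pi$. It is the same for all families. Given the genealogy, the sites of a family evolve along it independently, at stationarity, with transition matrix $e^{\ell Q}$ over length $\ell$. Variation in substitution rate across branches and families is absorbed into the lengths.

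### 3.2 Identifiability of the species tree under neutral models

We start with an outline. The argument of [9] rests on the exchangeability of the copies at an ancestral vertex. This is lost when loci segregate at different frequencies. We keep from [9] the division into a balanced and a caterpillar case, and the idea that sister species share fluctuations in copy number. We then sum a quartet score over all choices of four copies, and move the four summation indices up the species tree.

- A single index moves at no cost, by (N1).
- Two indices at the same vertex can be moved together. By (N2), this can only reduce the advantage of the true topology.
- Once three indices reach the same vertex, the three topologies are tied.

**Theorem 1 (Identifiability).** *Under a neutral model, the unrooted topology of $T$ is determined by the distribution of any one of the following observations of a gene family:*

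1. *its unrooted gene tree topology;*
2. *the letter counts $(n_A,n'_A)_A$ at two sites;*
3. *the letter counts $(n_A)_A$ at one site, provided $Q$ has a repeated eigenvalue.*

*Neither $Q$ nor any parameter of the neutral model needs to be known.*

Part 3 covers the Jukes–Cantor and Kimura two-parameter models, and all equal-input models with at least three letters. In part 2, two sites cannot be replaced by one. Indeed, under the symmetric two-state model, a mixture of two sets of branch lengths on one quartet tree can produce the site distribution of another topology [13]. Such a mixture is a neutral model without duplications or losses.

We derive Theorem 1 from an inequality for weighted quartets. Call a pair $(\beta,g)$ *admissible* if $\beta\ge0$ and $g$ is a bounded function on $[0,\infty)$ with $g(0)=0$, $g(L)>0$ for $L>0$, and

$$
g(L+s)\ge e^{-2\beta s}g(L)\qquad(L,s\ge0). \tag{3}
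$$

For points $x,y,z,w$ of the genealogy, not necessarily distinct, set

$$
W(xy|zw)=e^{-\beta(|xy|+|zw|)}\,g\big(\operatorname{dist}([x,y],[z,w])\big).
$$

This weight is positive exactly when the four points have the resolved topology $xy|zw$. Similar discounting by pendant lengths appears in weighted ASTRAL [19]. Let $\mathcal W(AB|CD)$ be the sum of $W(ab|cd)$ over $X_A\times X_B\times X_C\times X_D$. All sums over quadruples below are integrable, by the fourth moment assumption and Hölder's inequality.

**Proposition 1 (Quartet inequality).** *If $T$ displays $AB|CD$, then under every neutral model and for every admissible $(\beta,g)$,*

$$
\mathbf E\,\mathcal W(AB|CD)>\mathbf E\,\mathcal W(AC|BD)=\mathbf E\,\mathcal W(AD|BC). \tag{4}
$$

*Proof.* Since (4) is preserved by mixing, we may consider a single neutral process. Define

$$
\Gamma(x,y;z,w)=W(xy|zw)-\tfrac12W(xz|yw)-\tfrac12W(xw|yz).
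$$

This is unchanged by swapping $x$ and $y$, swapping $z$ and $w$, or swapping the two pairs. When $z,w$ are fixed, we abbreviate it to $\Gamma(x,y)$.

**Lemma 1.** *Fix points $z,w$ and a finite family $X$ of points. If $(C_{xy})_{x,y\in X}$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums, then $\sum_{x,y}C_{xy}\Gamma(x,y)\ge0$.*

*Proof (Lemma 1).* The paths $[x,z]$ and $[x,w]$ meet, so $\Gamma(x,x)=W(xx|zw)\ge0$. We claim that

$$
2\Gamma(x,y)\le\Gamma(x,x)+\Gamma(y,y).
$$

If $W(xy|zw)=0$, the left side is nonpositive and the claim holds. Otherwise $[x,y]$ is at some distance $L>0$ from $[z,w]$. Then $x$ and $y$ are at distances $L+s$ and $L+t$ from $[z,w]$, where $s,t\ge0$ and $s+t=|xy|$. By (3) and the arithmetic-geometric mean inequality,

$$
\Gamma(x,x)+\Gamma(y,y)\ge e^{-\beta|zw|}g(L)\big(e^{-2\beta s}+e^{-2\beta t}\big)\ge2W(xy|zw)\ge2\Gamma(x,y).
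$$

The claim is an equality for $x=y$, and $C_{xy}\le0$ for $x\neq y$. Hence

$$
\sum_{x,y}C_{xy}\Gamma(x,y)\ge\sum_{x,y}C_{xy}\frac{\Gamma(x,x)+\Gamma(y,y)}2=\sum_x\Gamma(x,x)\sum_yC_{xy}\ge0.\qquad\square
$$

Let $M_v$ be the product of the means in (N1) over the steps from the root to $v$. For vertices $v_1,\dots,v_4$, define

$$
F(v_1v_2|v_3v_4)=\frac{1}{M_{v_1}M_{v_2}M_{v_3}M_{v_4}}\ \mathbf E\sum_{x_1\in X_{v_1},\dots,x_4\in X_{v_4}}W(x_1x_2|x_3x_4).
$$

Define $G(v_1,v_2;v_3,v_4)$ in the same way with $\Gamma$ in place of $W$. Say that a vertex is *outside* $v$ if it is neither $v$ nor a descendant of $v$.

**Lemma 2.** *Let $(u,v)$ be a step.*

*(a) If one argument of $F$ or $G$ is $v$ and the other three are outside $v$, then replacing $v$ by $u$ does not change the value.*

*(b) If the step lies on an internal edge and $v_3,v_4$ are outside $v$, then*
$$G(v,v;v_3,v_4)\ge G(u,u;v_3,v_4).$$
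*When $v_3=u$, the difference is at least*

$$
\frac1{M_v^2M_uM_{v_4}}\ \mathbf E\sum_{z\in X_u,\ w\in X_{v_4}}e^{-\beta|zw|}\sum_{a\in X_v\text{ descending from }z}g(|za|). \tag{5}
$$

*Proof (Lemma 2).* Let $\mathcal K$ be generated by the root state and all steps other than $(u,v)$ and those below it. The copies at vertices outside $v$, and their mutual distances, are $\mathcal K$-measurable. The step $(u,v)$ has the same conditional law given $\mathcal K$ as given $\mathcal H_u$.

For $a\in X_v$ with ancestor $x\in X_u$, put $\omega_a=e^{-\beta|xa|}$. If the paths from $a$ to $y$, $z$ and $w$ all pass through $x$, then

$$
W(ay|zw)=\omega_aW(xy|zw). \tag{6}
$$

In the setting of (a), summing (6) over $a\in X_v$ gives $\sum_{x\in X_u}\xi_xW(xy|zw)$. By (N1), its conditional mean given $\mathcal K$ is $m_v\sum_xW(xy|zw)$. As $M_v=m_vM_u$, this proves (a) for $F$, and hence for $G$.

For (b), fix $z\in X_{v_3}$ and $w\in X_{v_4}$. Let $a,b\in X_v$ have ancestors $x,y\in X_u$. We claim that

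$$
\Gamma(a,b)\ge\omega_a\omega_b\,\Gamma(x,y). \tag{7}
$$

If $x\ne y$, applying (6) twice gives equality. If $x=y$, let $s$ be the length of $[x,a]\cap[x,b]$ and let $L=\operatorname{dist}(x,[z,w])$. Every path from $a$ or $b$ to $z$ or $w$ contains $x$, so the two negative terms of $\Gamma(a,b)$ vanish. Since $|ab|=|xa|+|xb|-2s$, (3) gives

$$
\Gamma(a,b)=\omega_a\omega_b\,e^{2\beta s}e^{-\beta|zw|}g(L+s)\ge\omega_a\omega_b\,e^{-\beta|zw|}g(L)=\omega_a\omega_b\,\Gamma(x,x).
$$

This proves (7). Summing it over $a,b$ and using (N1), (N2) and Lemma 1, we obtain

$$
\mathbf E\Big[\sum_{a,b\in X_v}\Gamma(a,b)\,\Big|\,\mathcal K\Big]\ge\sum_{x,y\in X_u}(m_v^2+C_{xy})\Gamma(x,y)\ge m_v^2\sum_{x,y\in X_u}\Gamma(x,y).
$$

Summing over $z,w$, taking expectations and normalizing gives the inequality in (b).

Finally, suppose $v_3=u$, and consider the terms in which $a=b$ descends from $z$. For these, the right side of (7) is $0$ and the left side is $e^{-\beta|zw|}g(|za|)$. Retaining this surplus gives (5). $\square$

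We now complete the proof of Proposition 1. After relabeling, the rooted restriction of $T$ to the four species is 1) $((A,B),(C,D))$ or 2) $(((A,B),C),D)$. Let $v$ be the most recent common ancestor of $A,B$, let $u$ be that of $A,B,C$, and let $r$ be that of all four.

Repeated use of Lemma 2(a) moves $A$ and then $B$ up to $v$. Hence

$$
F(AC|BD)=F(vC|vD)=F(vD|vC)=F(AD|BC),
$$

which is the equality in (4). It remains to show that $G(A,B;C,D)>0$.

In case 1), let $v'$ be the most recent common ancestor of $C,D$. Lemma 2(a), followed by Lemma 2(b) applied to the second pair, gives

$$
G(A,B;C,D)=G(v,v;v',v')\ge G(v,v;u,u).
$$

In case 2), Lemma 2(a) gives

$$G(A,B;C,D)=G(v,v;u,D).$$

Put $t=u$ in case 1) and $t=D$ in case 2). Let $(u,u')$ be the first step from $u$ toward $v$. By Lemma 2(b),

$$
G(A,B;C,D)\ge G(v,v;u,t)\ge G(u',u';u,t)\ge G(u,u;u,t)+\delta, \tag{8}
$$

where $\delta$ is the quantity (5) for the step $(u,u')$ and $v_4=t$. The three terms of $G(u,u;u,t)$ all involve the same number $F(uu|ut)$, so $G(u,u;u,t)=0$.

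By (N1) and conditional independence below $r$, the sets $X_u$ and $X_t$ are both nonempty with positive probability. Given this event, any chosen $z\in X_u$ has a descendant in $X_{u'}$ with positive probability, and that descendant is at positive distance from $z$. Thus $\delta>0$. $\square$

*Proof (Theorem 1).* An unrooted binary tree is determined by its quartets [4]. The pair $\beta=0$, $g=\mathbf 1_{(0,\infty)}$ is admissible and gives $\mathcal W=\mathcal N$. Part 1 therefore follows from Proposition 1.

For part 3, let $\varphi,\psi$ be linearly independent right eigenvectors of $Q$ with the same eigenvalue $-\beta$. Since $0$ is a simple eigenvalue, $\beta>0$. Put $\Phi=(\varphi,\psi):\Omega\to\mathbb R^2$.

For part 2, let $\varphi$ be any nonconstant eigenvector, with eigenvalue $-\beta<0$, and put $\Phi(s,s')=(\varphi(s),\varphi(s'))$. The two sites together follow an irreducible reversible chain on $\Omega^2$. The coordinates of $\Phi$ are linearly independent eigenvectors of this chain, both with eigenvalue $-\beta$. So the two parts can be treated together.

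Let $(Z_L)_{L\ge0}$ be the relevant stationary chain, and set

$$
g(L)=\mathbf E\big[\det(\Phi(Z_0),\Phi(Z_L))^2\big]. \tag{9}
$$

Then $g$ is bounded and $g(0)=0$. For $L>0$, all transition probabilities are positive and the values of $\Phi$ span $\mathbb R^2$, so $g(L)>0$. Finally, $\mathbf E[\Phi(Z_{L+s})\mid Z_0,Z_L]=e^{-\beta s}\Phi(Z_L)$, so conditional Jensen's inequality gives (3). Hence $(\beta,g)$ is admissible.

For points $x,y$ of the genealogy, let $\langle x,y\rangle$ be the determinant of the values of $\Phi$ at their states.

**Lemma 3.** *For any copies $a,b,c,d$,*
$$\mathbf E\big[\langle a,c\rangle\langle b,d\rangle\mid\text{genealogy}\big]=W(ab|cd)-W(ad|bc).$$

*Proof (Lemma 3).* The subtree spanned by the four copies consists of a central path $[p,q]$ of length $L\ge0$ and four pendant paths, two at each end, of total length $P$. By reversibility we may root the substitution process at $p$. Given the states at $p$ and $q$, the states of the four copies are independent. The conditional mean of $\Phi$ at the tip of a pendant path of length $\ell$ is $e^{-\beta\ell}$ times its value at the base.

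The product $\langle a,c\rangle\langle b,d\rangle$ is linear in each of the four vectors. We may therefore replace each copy by its base, at the cost of a factor $e^{-\beta P}$. The product becomes $\langle p,q\rangle^2$, $0$ or $-\langle p,q\rangle^2$, according as $a$ is paired with $b$, $c$ or $d$. Since $\mathbf E\langle p,q\rangle^2=g(L)$, the formula follows. If $L=0$, both sides vanish. $\square$

By bilinearity, $\langle A,C\rangle=\sum_{a\in X_A,c\in X_C}\langle a,c\rangle$. Applying Lemma 3 to both terms of (1) gives, for any four distinct species,

$$
\mathbf EY(AB|CD)=2\,\mathbf E\mathcal W(AB|CD)-\mathbf E\mathcal W(AC|BD)-\mathbf E\mathcal W(AD|BC).
$$

If $T$ displays $AB|CD$, Proposition 1 now yields

$$
\mathbf EY(AB|CD)>0,\qquad\mathbf EY(AC|BD)=\mathbf EY(AD|BC)=-\tfrac12\mathbf EY(AB|CD). \tag{10}
$$

It remains to recover the eigenspaces of $Q$ from the data. Consider the symmetric matrix

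$$
J(s,s')=\mathbf E\sum_{A\ne B}n_A(s)n_B(s')=\pi(s)\,\mathbf E\sum_{A\ne B}\ \sum_{a\in X_A,\,b\in X_B}e^{|ab|Q}(s,s'). \tag{11}
$$

Normalize its rows to sum to one, and call the result $R$. On the eigenspace of $Q$ with eigenvalue $-\beta$, the matrix $R$ acts as the scalar

$$
\mathbf E\sum e^{-\beta|ab|}\Big/\ \mathbf E\sum1,
$$

with both sums as in (11). Such pairs $(a,b)$ exist with positive probability and have $|ab|>0$, so this scalar is strictly decreasing in $\beta$. As $Q$ is diagonalizable, $R$ and $Q$ have the same eigenspaces. The distribution of the counts thus determines a valid $\Phi$, and (10) determines every quartet of $T$. $\square$

The proof is constructive and leads to the next two results, which are proved in the appendix.

**Theorem 2 (Statistical Consistency: DET).** *Under a neutral model, almost surely, DET with two sites per family returns the unrooted topology of $T$ for all sufficiently large $k$. The same holds with one site if $Q$ has a repeated eigenvalue. The method does not require $Q$ as input. It uses polynomially many arithmetic operations and one eigendecomposition of an $|\Omega|\times|\Omega|$ matrix.*

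**Theorem 3 (Sample Complexity).** *Consider the birth-death model with constant rates $\lambda,\mu\ge0$, one copy at the root, and root-to-leaf times at most $\Delta$. Let sites follow the Jukes–Cantor model, with $\ell_e>0$ expected substitutions along edge $e$ for every lineage of every family. Suppose $\ell_e\ge f$ on internal edges, where $0<f\le1$, and that the root-to-leaf sums of the $\ell_e$ are at most $\Lambda$. There is an absolute constant $K_0$ such that, for $0<\varepsilon<1$, a median-of-means version of DET recovers the unrooted topology of $T$ with probability at least $1-\varepsilon$ from one site in each of*

$$
k\ge K_0\,f^{-2}(1+\lambda\Delta)^8\,e^{18|\lambda-\mu|\Delta+11\Lambda}\log(n/\varepsilon)
$$

*families.*

### 3.3 Statistical consistency of ASTRAL-multi under neutral models

The unweighted case of Proposition 1 extends Theorem 3 of [9].

**Theorem 4 (Statistical Consistency: ASTRAL-multi).** *Under a neutral model, almost surely, exact ASTRAL-multi on true gene trees returns the unrooted topology of $T$ for all sufficiently large $k$. The same holds in default mode if, with positive probability, a gene tree has one copy per species and the topology of $T$.*

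*Proof.* Discard the term of the score that is common to all candidates. By the strong law of large numbers, the score of a candidate divided by $k$ converges almost surely to $\sum_q\mathbf E\mathcal N(q)$, summed over its quartets. By Proposition 1, the quartet of $T$ is the unique maximizer of $\mathbf E\mathcal N(q)$ on every set of four species. There are finitely many candidates, so $T$ is eventually the unique maximizer of the score.

For the default mode we argue as in [9]. Under the extra hypothesis, $T$ almost surely appears among the input trees. From then on it belongs to the search space. $\square$

The extra hypothesis holds in the birth-death model started from one copy. It also holds in the Wright–Fisher GDL model started from one fully occupied locus, provided copies remain unchanged with positive probability in each generation. To see this, consider the event that no duplication or loss occurs and every slot always chooses the first slot as its parent.

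Without the hypothesis, one still obtains a consistent polynomial-time method by running DET with $\mathcal N$ in place of $Y$.

## 4 Counterexamples

In [9,6], ASTRAL-multi and ASTRAL/ONE are both found to be consistent. Hemiplasy separates the two methods.

**Theorem 5 (Inconsistency: ASTRAL/ONE).** *For every sufficiently large even $N$, there is a Wright–Fisher GDL model on four species with population size $N$ under which exact ASTRAL/ONE, given true gene trees, converges almost surely to a wrong tree. The model has a duplicate segregating at the root and branch-specific loss probabilities.*

*Proof.* Let $T=((A,B),(C,D))$, with one generation per edge. At the root, locus 1 has $N$ copies and locus 2 has $N/2$ copies. An edge of positive length separates the two loci in the root genealogy. No further duplications occur. Copies are lost with probability $1/2$ on the edges to $B$ and $D$, and are not lost elsewhere.

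Trace the sampled slots back to the root. Up to an error $O(1/N)$ in total variation, their ancestors are independent uniform slots at each locus, and the gene tree has the topology spanned by these ancestors. We compute in this approximation.

Species $A$ always has a copy. The copy chosen by ASTRAL/ONE comes from locus 2 with probability $p=1/4$. Species $B$ has a copy with probability $1-\frac12\cdot\frac34=\frac58$, and a copy from locus 2 is chosen with probability $\frac14\cdot\frac34=\frac3{16}$. Conditionally on presence, the latter probability is $q=3/10$. Species $C$ behaves like $A$, and $D$ behaves like $B$.

Condition on all four species being present. If at least three chosen copies come from the same locus, their ancestors are exchangeable, so the three topologies are equally likely. Otherwise the topology is the one separating the two loci. Therefore

$$
\mathbf P[ac|bd]-\mathbf P[ab|cd]=p^2(1-q)^2+(1-p)^2q^2-2p(1-p)q(1-q)=(p-q)^2=\tfrac1{400}.
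$$

The same holds with $ad|bc$ in place of $ab|cd$. In the actual model, the unconditional advantage of $AC|BD$ over each alternative is thus $(5/8)^2/400+O(1/N)$. This is positive for large $N$, and the strong law completes the proof. $\square$

Our class does not contain DLCoal, in which the coalescent is conditioned on the lineages of each new locus merging before the origin of that locus. The next result shows that Theorem 4, which allows branch-specific rates, cannot be extended to DLCoal in the same generality.

**Theorem 6 (Inconsistency: ASTRAL-multi under DLCoal).** *Consider the DLCoal model of [16], with duplication and loss rates allowed to differ between branches. There is a four-species instance on which, almost surely, exact ASTRAL-multi on true gene trees returns a wrong tree for all sufficiently large $k$.*

The proof is in the appendix. The theorems of [12,6] concern a single pair of rates for the whole tree, and we make no claim about that setting.

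## 5 Discussion and Conclusion

The identifiability theorem of [9] needs neither known gene trees nor independently evolving copies. Under (N1) and (N2), and with a common stationary reversible substitution model, the letter counts in two alignment columns per family determine the unrooted species tree. The same inequality makes ASTRAL-multi consistent in finite populations with hemiplasy.

Summing over all copies matters. The sum is linear in each species, so species-specific losses only rescale its mean. Choosing one copy at random is nonlinear, and Theorem 5 shows that this can draw together species with similar loss rates.

Several questions remain open. Linked duplicates are inherited together, which can violate (N2). Selection on copy number and persistent rate differences between paralogs can violate (N1). Horizontal transfer lies outside the model altogether. We have also assumed that families are correctly delimited and aligned.

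Finally, our results are theoretical. We have not optimized the exponents in Theorem 3, and large families may give $Y$ a high variance. A simulation study of DET, averaged over all columns of each alignment, would be a natural next step.

## References

1. Allman, E.S., Degnan, J.H., Rhodes, J.A.: Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. J. Math. Biol. **62**, 833–862 (2011)
2. Allman, E.S., Long, C., Rhodes, J.A.: Phylogenomic models from tree symmetries. arXiv:2303.07383 (2023)
3. Arvestad, L., Lagergren, J., Sennblad, B.: The gene evolution model and computing its associated probabilities. J. ACM **56**(2) (2009)
4. Bandelt, H.J., Dress, A.: Reconstructing the shape of a tree from observed dissimilarity data. Adv. Appl. Math. **7**, 309–343 (1986)
5. Chifman, J., Kubatko, L.: Identifiability of the unrooted species tree topology under the coalescent model with time-reversible substitution processes, site-specific rate variation, and invariable sites. J. Theor. Biol. **374**, 35–47 (2015)
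6. Hill, M., Legried, B., Roch, S.: Species tree estimation under joint modeling of coalescence and duplication: sample complexity of quartet methods. Ann. Appl. Probab. **32** (2022). arXiv:2007.06697
7. Kendall, D.G.: On the generalized "birth-and-death" process. Ann. Math. Statist. **19**, 1–15 (1948)
8. Lake, J.A.: A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol. Biol. Evol. **4**, 167–191 (1987)
9. Legried, B., Molloy, E.K., Warnow, T., Roch, S.: Polynomial-time statistical estimation of species trees under gene duplication and loss. J. Comput. Biol. **28**, 452–468 (2021)
10. Li, Q., Chan, Y.-B., Galtier, N., Scornavacca, C.: The effect of copy number hemiplasy on gene family evolution. Syst. Biol. **73** (2024)
11. Li, Q., Scornavacca, C., Galtier, N., Chan, Y.-B.: The multilocus multispecies coalescent: a flexible new model of gene family evolution. Syst. Biol. **70**, 822–837 (2021)
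12. Markin, A., Eulenstein, O.: Quartet-based inference is statistically consistent under the unified duplication-loss-coalescence model. Bioinformatics **37** (2021). arXiv:2004.04299
13. Matsen, F.A., Steel, M.: Phylogenetic mixtures on a single tree can mimic a tree of another topology. Syst. Biol. **56**, 767–775 (2007)
14. Mirarab, S., Reaz, R., Bayzid, M.S., Zimmermann, T., Swenson, M.S., Warnow, T.: ASTRAL: genome-scale coalescent-based species tree estimation. Bioinformatics **30**, i541–i548 (2014)
15. Rabiee, M., Sayyari, E., Mirarab, S.: Multi-allele species reconstruction using ASTRAL. Mol. Phylogenet. Evol. **130**, 286–296 (2019)
16. Rasmussen, M.D., Kellis, M.: Unified modeling of gene duplication, loss, and coalescence using a locus tree. Genome Res. **22**, 755–765 (2012)
17. Roch, S., Nute, M., Warnow, T.: Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. Syst. Biol. **68**, 281–297 (2019)
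18. Štefankovič, D., Vigoda, E.: Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J. Comput. Biol. **14**, 156–189 (2007)
19. Zhang, C., Mirarab, S.: Weighting by gene tree uncertainty improves accuracy of quartet-based species trees. Mol. Biol. Evol. **39**, msac215 (2022)
20. Zhang, C., Nielsen, R., Mirarab, S.: CASTER: direct species tree inference from whole-genome alignments. Science **387**, eadk9688 (2025)
21. Zhang, C., Scornavacca, C., Molloy, E.K., Mirarab, S.: ASTRAL-Pro: quartet-based species-tree inference despite paralogy. Mol. Biol. Evol. **37**, 3292–3307 (2020)

## A Additional proofs

### A.1 Proof of Theorem 2

We first specify how DET chooses its eigenvectors. Let $\hat J$ be the empirical version of (11). Let $\hat\pi$ be its vector of row sums, scaled to have total one, and let $\hat R$ be its row normalization. Almost surely these are defined for large $k$, with $\hat\pi\to\pi$ and $\hat R\to R$. The matrix $\hat R$ is self-adjoint for the inner product weighted by $\hat\pi$, so it has an orthonormal eigenbasis.

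- With two sites, let $\varphi$ be the basis vector for the second largest eigenvalue, counted with multiplicity.
- With one site, let $\varphi,\psi$ be two distinct basis vectors whose eigenvalues are closest to each other.

These vectors are bounded as $k\to\infty$, and their limit points are orthonormal eigenvectors of $R$, hence of $Q$. The largest eigenvalue of $R$ is simple and belongs to the constants. So, with two sites, every limit point of $\varphi$ is nonconstant. With one site, $R$ has a repeated eigenvalue, so the smallest gap between eigenvalues of $\hat R$ tends to zero. Every limit point of $(\varphi,\psi)$ then lies in a single eigenspace. In both cases, (10) holds for every limit point.

The average of $Y$ is a polynomial in the entries of $\varphi,\psi$. Its coefficients are linear combinations of averages of products of four letter counts, and these converge almost surely to their means.

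Work on the event that all these convergences hold, and suppose DET selects a wrong quartet for infinitely many $k$. Pass to a subsequence on which this quartet is fixed and the chosen eigenvectors converge. In the limit, the mean score of the wrong quartet is at least that of the true one, contradicting (10).

Finally, DET computes $3\binom n4$ scores per family from the letter counts and assembles the tree in polynomial time. $\square$

### A.2 Proof of Theorem 3

Take each edge as one step and use the eigenvectors (2), for which $\beta=4/3$. The squared determinant in (9) is $1$ if one letter is a purine and the other a pyrimidine, and $0$ otherwise. Hence $g(L)=\frac12(1-e^{-4L/3})$, and $g(\ell_e)\ge f/3$ on internal edges.

We first bound the mean. Use the notation of (8), and let $e=(u,u')$ have duration $\eta_e$. Moving indices up to $r$ as in Lemma 2(a), and then keeping only the diagonal terms,

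$$
\frac{\mathbf E\sum_{z\in X_u,w\in X_t}e^{-\beta|zw|}}{M_uM_t}=\frac{\mathbf E\sum_{z,w\in X_r}e^{-\beta|zw|}}{M_r^2}\ge\frac{\mathbf E|X_r|}{M_r^2}.
$$

The inner sum in (5) has conditional mean $e^{(\lambda-\mu)\eta_e}g(\ell_e)$. Since $\mathbf EY(AB|CD)=2M_AM_BM_CM_D\,G(A,B;C,D)$, (8) gives

$$
\mathbf EY(AB|CD)\ge2g(\ell_e)\,e^{(\lambda-\mu)\eta_e}\,\mathbf E|X_r|\ \frac{M_A}{M_{u'}}\frac{M_B}{M_{u'}}\frac{M_C}{M_r}\frac{M_D}{M_r}.
$$

Each ratio is at least $e^{-|\lambda-\mu|\Delta-\beta\Lambda}$. The edge $e$ lies below $r$, so $e^{(\lambda-\mu)\eta_e}\mathbf E|X_r|\ge e^{-|\lambda-\mu|\Delta}$. The true quartet therefore has mean score at least

$$
\gamma=\tfrac23f\,e^{-5|\lambda-\mu|\Delta-16\Lambda/3}.
$$

By (10), the other two have mean at most $-\gamma/2$.

We next bound the variance. Suppose $A$ is at time $\tau$ from the root. Conditionally on being positive, $|X_A|$ is geometric on $\{1,2,\dots\}$ with mean $1+\lambda\int_0^\tau e^{(\lambda-\mu)s}\,ds$ [7]. This mean is at most $\kappa=(1+\lambda\Delta)e^{|\lambda-\mu|\Delta}$. A geometric variable $U$ satisfies

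$$\mathbf EU^8\le\mathbf E[U(U+1)\cdots(U+7)]=8!\,(\mathbf EU)^8.$$

Since $|Y|\le2|X_A||X_B||X_C||X_D|$, Hölder's inequality gives $\operatorname{Var}Y\le\sigma^2$, where $\sigma^2=4\cdot8!\,\kappa^8$.

Let $j$ be the least odd integer with $j\ge8\log(n^4/\varepsilon)$. Form $j$ disjoint groups of $\lfloor k/j\rfloor$ families, and replace each average in DET by the median of the group averages.

Suppose $\lfloor k/j\rfloor\ge16\sigma^2/\gamma^2$. By Chebyshev's inequality, a group average errs by $\gamma/2$ or more with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-j/8}\le\varepsilon/n^4$. A union bound over the $3\binom n4$ scores shows that, with probability at least $1-\varepsilon$, every true quartet has a positive score and every other quartet has a negative score. The stated bound on $k$ ensures the required group size. $\square$

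### A.3 Proof of Theorem 6

In DLCoal, a birth-death process started from one locus generates a locus tree. At each duplication, one branch continues the mother locus and the other starts a daughter locus. Gene lineages follow the coalescent in the pruned locus tree. They are conditioned so that, for each daughter locus, all lineages descending from it have merged by the time they reach its origin. Exactly one lineage then passes into the mother locus. The conditioned law thus factorizes over loci, and the coalescent in the original locus is unconditioned.

**The instance.** Take $T=(((A,B),C),D)$. Let $u$ be the most recent common ancestor of $A,B,C$, and $v$ that of $A,B$.

- The edge from the root to $u$ has duration $1$, duplication rate $\lambda$, and pairwise coalescence rate $\theta$.
- The edge $(u,v)$ has length $f$ in coalescent units.
- On the edge to $B$, each copy is lost with probability $1/2$.
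- All other duplication and loss rates are zero.

By the strong law, it suffices to choose $\theta,\lambda,f>0$ so that

$$
\mathcal D=\mathbf E\big[\mathcal N(AB|CD)-\mathcal N(AC|BD)\big]<0.
$$

Let $K$ be the number of duplications. Both counts are at most $(K+1)^3$, and $K+1$ is geometric with mean $e^\lambda$. For almost every locus tree, the gene tree probabilities are continuous at $f=0$. By dominated convergence, it suffices to prove $\mathcal D<0$ for $f=0$. The event $K\ge3$ contributes $O(\lambda^3)$ as $\lambda\to0$.

**Reduction to one configuration.** Condition on a duplication history with $K\le2$. Number the loci $0,\dots,K$, with $0$ the original locus. At $u$, locus $i$ contains $\nu_i\in\{2,3\}$ lineages: one from $A$, one from $C$, and, independently with probability $1/2$, one from $B$.

Mark three distinct lineages $x,y,z$ at $u$, lying in loci $i,j,l$ respectively. Let $P_{ijl}(\nu)$ be the probability of the topology $xy|zd$, where $d$ is the copy in $D$. Lineages within a locus are exchangeable, so this probability does not depend on which species they come from. Taking $(x,y,z)=(a,b,c)$ and then $(x,y,z)=(a,c,b)$, the conditional value of $\mathcal D$ is

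$$
\frac12\sum_{i,j,l}\Big(\mathbf E[P_{ijl}(\nu)\mid\nu_j=3]-\mathbf E[P_{ijl}(\nu)\mid\nu_l=3]\Big). \tag{12}
$$

Call a daughter locus together with all loci descending from it a *daughter clade*. In each of the following cases, $P_{ijl}$ does not depend on $\nu$, so its term in (12) vanishes.

- All three marked lineages are in one locus. Then $P_{ijl}=1/3$ by exchangeability.
- Some daughter clade contains exactly two marked lineages. Then these two form a cherry of the quartet.
- Every daughter clade contains at most one marked lineage. Then the marked lineages enter locus $0$ separately, at fixed times. There they and $d$ follow an unconditioned coalescent, whose restriction to them is unaffected by other lineages.

Only one configuration remains. Locus 1 arises from locus 0 at height $h$ above $u$, and locus 2 arises from locus 1 at height $t<h$. Two marked lineages are in locus 1 and the third is in locus 2.

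Let $p_\nu$ be the probability that the two marked lineages in locus 1 merge below height $t$, given that this locus starts with $\nu$ lineages. If they do not, the three topologies are equally likely. Hence

$$
P_{112}=\tfrac13+\tfrac23p_{\nu_1},\qquad P_{121}=P_{211}=\tfrac13-\tfrac13p_{\nu_1}.
$$

The summands of (12) indexed by $112$, $121$ and $211$ are $\frac13(p_3-p_2)$, $\frac16(p_3-p_2)$ and $0$. So (12) equals $\frac14(p_3-p_2)$. The density of this duplication history is $\lambda^2(1+O(\lambda))$, uniformly on $0<t<h<1$. Therefore

$$
\mathcal D=\frac{\lambda^2}4\iint_{0<t<h<1}(p_3-p_2)\,dt\,dh+O(\lambda^3). \tag{13}
$$

**The sign.** As $\theta\to0$, a specified sequence of $j$ mergers in an interval of length $\tau$ has probability $(1+O(\theta))(\theta\tau)^j/j!$. There are $1$, $3$ and $18$ sequences that merge $2$, $3$ and $4$ lineages completely. Put $s=h-t$, and recall that one additional lineage enters locus 1 at height $t$. Splitting according to the number of mergers below $t$ gives

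$$
p_2\to\frac{ts}{ts+\frac32s^2}=\frac t{t+\frac32s},\qquad
p_3\to\frac{\frac32t^2s+\frac32ts^2}{\frac32t^2s+\frac92ts^2+3s^3}=\frac t{t+2s}.
$$

The second limit is strictly smaller than the first. By bounded convergence, the integral in (13) is negative for sufficiently small $\theta$. Fixing such a $\theta$, then taking $\lambda$ small, and finally taking $f$ small gives $\mathcal D<0$. $\square$
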